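# BM3D frames and decoupled deblurring: a counterexample and a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danielyan, Katkovnik and Egiazarian state that their decoupled deblurring algorithm IDD-BM3D, with equal group weights, converges for all parameter values whenever a Nash equilibrium exists. This statement is false, so it has no proof at full strength. We give a $6\times6$ counterexample in which an equilibrium exists and the iterates tend to infinity, for every choice of the parameters. A second counterexample uses the block size, group size and transforms of the published implementation. We then give a short proof of a corrected statement, whose hypothesis is the norm inequality wrongly asserted in the original proof. The corrected statement allows arbitrary group weights and also yields the existence of an equilibrium. The same proof covers a damped algorithm that converges unconditionally.

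## I. Introduction

We study the recovery of an image $y\in\mathbb R^N$ from an observation $z=Ay+\sigma\varepsilon$, where $A$ is a circular blur and $\varepsilon$ is standard Gaussian noise. In [1], the BM3D image model [2] is written as a pair of dual frames, and deblurring is posed as a game between an image and its spectrum. The IDD-BM3D algorithm alternates the best responses of the two players. The main convergence result of [1] is the following; numbers refer to the arXiv version.

**Claim** ([1, Proposition 3]). *For all values of the parameters $\sigma,\tau,\gamma,\xi$, and with equal group weights, the IDD-BM3D iterates converge to an equilibrium, provided that one exists.*

The argument in [1] treats soft thresholding, and so do we. This paper makes three contributions.

First, we disprove the Claim with an explicit orbit that can be checked by hand.

Second, we show that the failure persists with $4\times4$ blocks, groups of eight blocks and the Haar transform, as used in [1].

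Third, we prove convergence under one additional norm inequality. The proof uses the Cauchy–Schwarz inequality and compactness. Brouwer's theorem is needed only to remove the assumption that an equilibrium exists.

The closest earlier work concerns weighted inner products. Geppert and Plonka [3] and Hasannasab et al. [4] show that frame soft shrinkage is a proximity operator in a suitable norm. Our estimate (9) is a variant of the computation in [4, Theorem 3.1]. Gavaskar, Athalye and Chaudhury [5] show that plug-and-play ADMM can fail with a nonsymmetric linear denoiser, and they restore convergence by changing the metric. Sinha et al. [6] give a deblurring example in which a related iteration is not a contraction in the denoiser's norm. The idea that mismatched metrics cause trouble is due to these works, whose examples do not involve IDD-BM3D. Our convergence proof ends with the classical argument of Opial [7]. We know of no earlier counterexample to the Claim.

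Sections II and III define the frames and the algorithm. Section IV states the results, and Section V explains where the original proof fails. The proofs are in the Appendices.

## II. BM3D image modeling

### A. Analysis and synthesis matrices

As in [1, Section II], a *grouping* is a family of $R$ groups, each consisting of $K$ square image blocks, such that every pixel is covered. Let $E_r$ extract and stack the blocks of group $r$. Let $D_1$ and $D_2$ be orthogonal interblock and intrablock transforms, and let $g_r>0$ be the group weights. Put

$$\Phi_r=(D_1\otimes D_2\otimes D_2)E_r,\qquad \Phi=[\Phi_1^T,\dots,\Phi_R^T]^T .$$

Let $G$ be the diagonal matrix with entry $g_r$ at each coefficient of group $r$. The synthesis matrix is

$$\Psi=W^{-1}\Phi^TG,\qquad W=\Phi^TG\Phi=\sum_r g_rE_r^TE_r. \tag{1}$$

### B. Frame properties

The last equality in (1) holds by orthogonality. It shows that $W$ is diagonal, with entries that count, with weights, the blocks containing each pixel. These entries are positive. Hence $\Phi$ is injective and $\Psi\Phi=I$.

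For a positive definite matrix $Q$, write $\langle x,x'\rangle_Q=x^TQx'$, and let $\|\cdot\|_Q$ be the associated norm. In particular, $\|\Phi x\|_G=\|x\|_W$.

## III. Decoupled deblurring

Fix $\sigma,\tau,\gamma,\xi>0$. An *equilibrium* is a pair $(y^*,\omega^*)$ satisfying

$$
\begin{aligned}
y^*&=\arg\min_y\ \tfrac1{2\sigma^2}\|z-Ay\|_2^2+\tfrac1{2\gamma}\|y-\Psi\omega^*\|_2^2,\\
\omega^*&=\arg\min_\omega\ \tau\|\omega\|_1+\tfrac1{2\xi}\|\omega-\Phi y^*\|_2^2 .
\end{aligned}\tag{2}
$$

Put $\kappa=\gamma/\sigma^2$, $\theta=\tau\xi$ and $M=I+\kappa A^TA$. Let $C$ clip each coordinate to $[-\theta,\theta]$, so that soft thresholding is the map $q\mapsto q-C(q)$. Starting from any $y_0$ and $\omega_0=\Phi y_0$, IDD-BM3D computes

$$My_{t+1}=\kappa A^Tz+\Psi\omega_t,\qquad \omega_{t+1}=\Phi y_{t+1}-C(\Phi y_{t+1}).$$

The first step, $y_0\mapsto y_1=M^{-1}(\kappa A^Tz+y_0)$, is an affine bijection, so we may prescribe $y_1$ freely. Since $\Psi\Phi=I$, the later steps are

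$$My_{t+1}=\kappa A^Tz+y_t-\Psi C(\Phi y_t),\qquad t\ge1. \tag{3}$$

The equilibria are the pairs $(y^*,\Phi y^*-C(\Phi y^*))$ with $y^*$ a fixed point of (3). For $z=0$, the pair $(0,0)$ is an equilibrium. More generally, $(\kappa M^{-1}A^Tz,\,0)$ is one for all sufficiently small $z$.

Throughout, $y^\circ$ denotes a solution of $A^TAy^\circ=A^Tz$. We write $\Pi$ for the Euclidean projector onto $\ker A$, and $\Pi^\perp=I-\Pi$. The matrix $M^{-1}$ commutes with $\Pi$. It is the identity on $\ker A$, and it is a Euclidean contraction with some factor $\rho<1$ on $(\ker A)^\perp$.

## IV. Convergence

### A. Divergence of IDD-BM3D

Both counterexamples use the binomial point spread function of Scenario 4 in [1]:

$$[1\ 4\ 6\ 4\ 1]^T[1\ 4\ 6\ 4\ 1]/256. \tag{4}$$

**Proposition 1.** *Consider $6\times6$ images, the blur (4), one-pixel blocks, $K=4$ and the Walsh–Hadamard interblock transform. There is a grouping such that, with equal weights and for all $z,\sigma,\tau,\gamma,\xi$, we have $\|y_t\|_2\to\infty$ for a nonempty open set of initial images.*

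The proof is in Appendix A. An equilibrium exists for $z=0$, so **the Claim is false**. Neither the tiny blocks nor the choice of transform is responsible, as the next result shows.

**Proposition 2.** *Consider the blur (4), $4\times4$ blocks, $K=8$, the Haar interblock transform and any orthogonal $D_2$, such as the discrete sine transform. For images of side $4n$ with $n$ sufficiently large, there is a grouping such that, with equal weights and for all $z,\sigma,\tau,\gamma,\xi$, we have $\|y_t\|_2\to\infty$ for some initial image.*

This is also proved in Appendix A.

### B. A corrected statement

We treat a family of iterations that contains (3) as the case $Q=W$:

$$My_{t+1}=\kappa A^Tz+y_t-F(y_t),\qquad F(y)=Q^{-1}\Phi^TG\,C(\Phi y). \tag{5}$$

**Proposition 3.** *Let the grouping and the positive weights be arbitrary. Let $Q$ be symmetric with $Q\succeq W$, and suppose that*

$$\|M^{-1}x\|_Q\le\|x\|_Q\quad\text{for all }x. \tag{6}$$

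*Then (5) has a fixed point, and every orbit of (5) converges to a fixed point.*

The proof is in Appendix B. Let $w_{\min}$ and $w_{\max}$ be the extreme diagonal entries of $W$. Two choices of $Q$ are of interest.

*The original algorithm: $Q=W$.* If

$$\|W^{1/2}M^{-1}W^{-1/2}\|_2\le1, \tag{7}$$

then an equilibrium exists and $(y_t,\omega_t)$ converges to one from every starting point. Condition (7) holds for all parameters when $W$ commutes with $A^TA$, and in particular for tight frames with equal weights. For any frame, it holds when

$$1+\kappa\lambda_{\min}(A^TA)\ge\sqrt{w_{\max}/w_{\min}} .$$

*A damped algorithm: $Q=w_{\max}I$.* Here (6) always holds. Thus IDD-BM3D converges for every frame, blur, choice of weights and set of parameters, once $\Psi\omega_t$ in its deblurring step is replaced by

$$y_t+w_{\max}^{-1}W(\Psi\omega_t-y_t).$$

The linear system is still solved by the FFT. The limit is an equilibrium of (2) with $\|y-\Psi\omega^*\|_2^2$ replaced by $w_{\max}^{-1}\|y-\Psi\omega^*\|_W^2$, so in general it is not an equilibrium of the original game. This iteration is forward–backward splitting with a Huber penalty, and its convergence also follows from the general theory in [8].

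## V. Discussion

The proof in [1, Appendix B] shows correctly that the eigenvalues of $\Phi M^{-1}\Psi$ lie in $[0,1]$. It then uses the spectral radius as a bound for the Euclidean operator norm, although this matrix need not be symmetric. With unit weights, $V=\Phi W^{-1/2}$ has orthonormal columns and

$$\Phi M^{-1}\Psi=V\,\bigl(W^{1/2}M^{-1}W^{-1/2}\bigr)\,V^T .$$

The inequality $\|\Phi M^{-1}\Psi\|_2\le1$ asserted there is therefore exactly (7). Proposition 3 proves the Claim in every case in which that assertion is true.

The original proof also infers from continuity alone that a limit point is a fixed point. The missing fact, $y_{t+1}-y_t\to0$, is established in Appendix B below.

The counterexamples exploit the difference between two geometries. The denoiser shrinks images in the $W$-norm, while the deblurring step retains their Euclidean projection onto $\ker A$. If a few pixels belong to many groups, the denoiser can shrink those pixels and enlarge all the others. The projection then returns to the shared pixels more than they lost.

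Our groupings are designed. They satisfy the definition in [1], and they are best matches for a constant pilot image, on which all blocks tie. They do not respect a local search window, and we make no assertion about groupings obtained from natural images. Both examples use a singular blur. We do not settle the case of an invertible blur that violates (7), or that of hard thresholding. The augmented Lagrangian algorithms of [1, Proposition 2] are not considered here.

## VI. Conclusions

Equal group weights and the existence of an equilibrium do not ensure that IDD-BM3D converges. Condition (7) does, for arbitrary weights, and a pixelwise damping gives an algorithm that needs no condition.

## Appendix A

On a square grid of even side $L$, the blur (4) has frequency response $\cos^4(\pi k/L)\cos^4(\pi l/L)$. This vanishes exactly when $k=L/2$ or $l=L/2$. With $\chi(i,j)=(-1)^{i+j}$, it follows that

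$$\ker A=\{\chi(i,j)\,(a(i)+b(j)):\ a,b\in\mathbb R^L\}. \tag{8}$$

Consequently, $x\perp\ker A$ if and only if all row and column sums of the pixelwise product $\chi x$ vanish.

### A. Proof of Proposition 1

Index the pixels by $i,j\in\{0,\dots,5\}$, and define images $s$ and $v$ by the following table.

| Pixels | $\chi s$ | $\chi v$ | $\chi(s+v)$ |
|---|---|---|---|
| $i\le1$ and $j\le1$ (the four *hubs*) | $1$ | $7/9$ | $16/9$ |
| exactly one of $i,j$ is $\le1$ | $-1$ | $1/9$ | $-8/9$ |
| $i\ge2$ and $j\ge2$ | $1$ | $-5/9$ | $4/9$ |

We have $\chi v=a(i)+a(j)$, where $a=7/18$ on $\{0,1\}$ and $a=-5/18$ elsewhere. Hence $Av=0$. The row and column sums of $\chi(s+v)$ vanish, so $s+v=A^TAu$ for some $u$.

*The grouping.* Two hubs have $s=1$ and two have $s=-1$. For each of the other 32 pixels, form one group consisting of that pixel and three hubs, chosen so that $s$ has an odd number of minus signs on the group:

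- If $s=1$ at the pixel, take the hubs $(0,0),(1,1),(0,1)$.
- If $s=-1$ at the pixel, take the hubs $(0,0),(0,1),(1,0)$.

Every pixel is covered. Each row of

$$D_1=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&-1&1\\1&-1&1&-1\end{pmatrix}$$

has an even number of minus signs. Each entry of $\Phi s$ is therefore half a sum of four signs of which an odd number are negative, so it equals $\pm1$. (This is the flat spectrum of a bent function in two variables [9].)

The image $\frac97v-s$ vanishes on the hubs and has modulus at most $12/7$ elsewhere. Each group contains only one non-hub, so $\|\Phi(\frac97v-s)\|_\infty\le6/7<1$. Thus $\Phi v$ has no zero entry, and

$$\operatorname{sign}(\Phi v)=\Phi s .$$

*The orbit.* For $\|\eta\|_2<1$ and $t\ge1$, put

$$y_t=y^\circ+\theta\bigl((t+t_0)v-u/\kappa\bigr)+M^{-t}\eta .$$

The difference $y_t-\theta(t+t_0)v$ is bounded uniformly in $t$, $t_0$ and $\eta$. For large $t_0$, every entry of every $\Phi y_t$ therefore exceeds $\theta$ in modulus and has the sign of the corresponding entry of $\Phi v$. This gives

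$$\Psi C(\Phi y_t)=\theta\,\Psi\Phi s=\theta s .$$

On the other hand, $Mv=v$ and $My^\circ=y^\circ+\kappa A^Tz$, so

$$My_{t+1}=\kappa A^Tz+y_t+\theta(v-A^TAu)=\kappa A^Tz+y_t-\theta s .$$

Hence $(y_t)$ satisfies (3), and $\|y_t\|_2\to\infty$. As $\eta$ varies, $y_1$ ranges over an open set, and so does $y_0$. ∎

### B. Proof of Proposition 2

*Coordinates.* Tile the image by blocks $Y_{ij}$, $1\le i,j\le n$, where $n\ge8$. Use the orthonormal coordinates $\Theta_{ij}=D_2Y_{ij}D_2^T$, and define the unit vector $d=\frac12D_2(1,-1,1,-1)^T$. Since $C$ is odd, changing the signs of rows of $D_2$ does not change (3). We may thus assume $d\ge0$.

By (8), $\ker A$ consists of the images with $\Theta_{ij}=a_id^T+db_j^T$, where $a_i,b_j\in\mathbb R^4$. The projectors onto these two types of summand commute. Hence $\Pi$ acts by

$$\Theta_{ij}\mapsto\Theta_{i\bullet}dd^T+dd^T\Theta_{\bullet j}-dd^T\Theta_{\bullet\bullet}dd^T,$$

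where a bullet denotes the average over that block index.

Call an entry $(k,l)$ of a block spectrum *tracked* if $d_k,d_l>0$. The tracked entries of $\Pi y$ depend only on the tracked entries of $y$. Let $|y|$ be the largest modulus of a tracked entry of $y$, and let $\delta$ be the smallest positive entry of $d$.

*The grouping.* Put $\mu_1=1$, $\mu_2=-1$ and $\mu_i=0$ for $i\ge3$. Let $v\in\ker A$ be the image with $\Theta_{ij}(k,l)=\mu_id_l+\mu_jd_k$. Define signs

$$e_{ij}=\begin{cases}\mu_i+\mu_j&\text{if exactly one of }i,j\text{ is}\le2,\\(-1)^{i+j}&\text{otherwise.}\end{cases}$$

Their averages satisfy

$$e_{i\bullet}=\mu_i+O(1/n),\qquad e_{\bullet j}=\mu_j+O(1/n),\qquad e_{\bullet\bullet}=O(1/n).$$

Call the blocks $(1,1),\dots,(8,8)$ *special*. For every other block $(i,j)$, form the ordered group

$$(i,j),\ (h,h),\ (3,3),\dots,(8,8),$$

where $h=1$ if $e_{ij}=-1$ and $h=2$ if $e_{ij}=1$. All blocks are covered.

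Along this group, a tracked entry of $v$ takes the values $(x_1,x_2,0,\dots,0)$, where $x_2=-e_{ij}(d_k+d_l)$ and $|x_1|\le\max(d_k,d_l)$. In particular, $|x_2|-|x_1|\ge\delta$. The four Haar coefficients that involve the first block are

$$\frac{x_1+x_2}{\sqrt8},\quad\frac{x_1+x_2}{\sqrt8},\quad\frac{x_1+x_2}{2},\quad\frac{x_1-x_2}{\sqrt2},$$

and their signs are $-e_{ij},-e_{ij},-e_{ij},e_{ij}$.

*One step.* Write $p(y)=-\Psi C(\Phi y)$. Suppose that

$$|y-\lambda v|\le\lambda\delta/16,\qquad\lambda\delta\ge6\theta .$$

Passing from $\lambda v$ to $y$ changes each of the four numerators by at most $\lambda\delta/2$. They keep their signs and have modulus at least $3\theta$, so all four coefficients are clipped.

A nonspecial block lies in only one group. The tracked entries of $p(y)$ on it therefore equal

$$\theta e_{ij}\Bigl(\frac2{\sqrt8}+\frac12-\frac1{\sqrt2}\Bigr)=\frac{\theta e_{ij}}2 .$$

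On the eight special blocks, the tracked entries have modulus at most $2\theta$, since each column of the Haar matrix has $\ell_1$-norm $\frac12+\sqrt2<2$. The formula for $\Pi$ now gives

$$|\Pi p(y)-\alpha v|\le c\,\theta/n,\qquad\alpha=\theta\|d\|_1/2\ge\theta/2,$$

with an absolute constant $c$. For $n\ge64c/\delta$, this error is at most $\alpha\delta/32$.

*The orbit.* Start from $y_1=\lambda_1v$. Equation (3) splits into

$$\Pi y_{t+1}=\Pi y_t+\Pi p(y_t),\qquad \Pi^\perp y_{t+1}=M^{-1}\Pi^\perp\bigl(y_t+\kappa A^Tz+p(y_t)\bigr).$$

The map $p$ is bounded, $\Pi^\perp y_1=0$ and $\rho<1$. Hence $|\Pi^\perp y_t|\le\beta$ for all $t$, with $\beta$ independent of $\lambda_1$.

Choose $\lambda_1$ so that $\lambda_1\delta\ge\max(6\theta,32\beta)$, and put $\lambda_t=\lambda_1+(t-1)\alpha$. We show by induction that

$$|\Pi y_t-\lambda_tv|\le\lambda_t\delta/32 .$$

This is clear for $t=1$. If it holds at time $t$, then $|y_t-\lambda_tv|\le\lambda_t\delta/16$, so the one-step estimate applies. The error at time $t+1$ is then at most $(\lambda_t+\alpha)\delta/32$, as required. Since $|v|\ge2\delta$ and $\lambda_t\to\infty$, we conclude that $\|y_t\|_2\to\infty$. ∎

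## Appendix B

### A. Proof of Proposition 3

Write (5) as $y_{t+1}=T(y_t)$. The map $T$ is continuous.

*The basic inequality.* Given images $y$ and $y'$, put

$$e=y-y',\qquad c=C(\Phi y)-C(\Phi y'),\qquad f=F(y)-F(y')=Q^{-1}\Phi^TGc .$$

Since $Q\succeq W$,

$$\|f\|_Q^2=\langle\Phi f,c\rangle_G\le\|f\|_W\|c\|_G\le\|f\|_Q\|c\|_G .$$

Scalar clipping is nondecreasing and 1-Lipschitz, and $G$ is diagonal. Therefore

$$\langle e,f\rangle_Q=\langle\Phi e,c\rangle_G\ge\|c\|_G^2\ge\|f\|_Q^2. \tag{9}$$

We have $T(y)-T(y')=M^{-1}(e-f)$, so (6) and (9) give

$$\|T(y)-T(y')\|_Q^2\le\|e-f\|_Q^2\le\|e\|_Q^2-\|f\|_Q^2. \tag{10}$$

*Existence.* We have $T(y)-y^\circ=M^{-1}(y-y^\circ-F(y))$, and $F$ is bounded. By (6),

$$\|T(y)-y^\circ\|_Q^2\le\|y-y^\circ\|_Q^2-2\langle\Phi y,C(\Phi y)\rangle_G+O(1).$$

The inner product tends to $+\infty$ as $\|y\|_2\to\infty$, because $\Phi$ is injective. Thus, outside some closed ball $B$, the map $T$ does not increase the $Q$-distance to $y^\circ$. Any closed $Q$-ball centered at $y^\circ$ that contains $T(B)$ is then mapped into itself. By Brouwer's theorem, a continuous self-map of a closed ball has a fixed point; call it $y^*$.

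*Convergence.* Put $e_t=y_t-y^*$ and $f_t=F(y_t)-F(y^*)$. By (10), $(e_t)$ is bounded and $\sum_t\|f_t\|_Q^2<\infty$, so $f_t\to0$. From $Me_{t+1}=e_t-f_t$ we obtain

$$\|\Pi^\perp e_{t+1}\|_2\le\rho\bigl(\|\Pi^\perp e_t\|_2+\|f_t\|_2\bigr).$$

Since $\rho<1$, it follows that $\Pi^\perp e_t\to0$. Consequently,

$$y_{t+1}-y_t=-f_t-\kappa A^TAe_{t+1}\to0 .$$

Any limit point $\tilde y$ of the bounded sequence $(y_t)$ is therefore fixed by $T$. By (10), $\|y_t-\tilde y\|_Q$ is nonincreasing. It tends to zero along a subsequence, so $y_t\to\tilde y$. The spectra $\omega_t=\Phi y_t-C(\Phi y_t)$ converge by continuity. ∎
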